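# Sparse Subgraphs Determine the Minimax Risk of Learning a Softmax Policy from Demonstrations and Offline Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) propose to align a model by fitting one reward to both demonstrations and preferences, a method they call AIHF. They explain its advantage in a static model with finitely many responses. We determine how far any method can go in that model, for every comparison design. Suppose that $n\ge1$ demonstrations and $m$ Bradley–Terry comparisons come from the same unrestricted reward, and that the compared pairs are drawn independently from an arbitrary fixed distribution. Let $m(S)$ be the expected number of comparisons inside a set $S$ of responses, and let $\Gamma=\max_{|S|\ge2}(|S|-1)/(n+m(S))$. Up to universal constants, the minimax entropy-regularized regret at unit temperature is $\log(1+\Gamma)$, and the minimax total variation error is $\min\{1,\sqrt\Gamma\}$. Given $\Gamma$, a polynomial-time algorithm attains both rates. AIHF does not attain them. For every $n$ we construct an instance, with very many comparisons and a wide reward range, whose design has minimax error of order $n^{-1/2}$. On this instance, with probability at least $0.9$, AIHF has error at least $1/4$ under every weighting of the two datasets.

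## 1 Introduction

Alignment relies on two kinds of human data. A demonstration shows what a person would produce, and a preference shows which of two given responses that person favors. The standard pipeline uses the first for supervised fine-tuning (SFT) and the second for reward modeling (Ouyang et al., 2022). Li et al. (2024) observe that both carry information about the same reward. Their method, Alignment with Integrated Human Feedback (AIHF), maximizes a weighted sum of the two log-likelihoods. In a static model they argue that pooling reduces variance, and they verify this exactly for two responses.

With many responses, the value of preferences depends on which pairs are compared. Preference datasets are often collected in advance, so the learner cannot choose these pairs. This raises two questions. For a given comparison design, how much can preferences add to demonstrations? And does the joint likelihood extract all of it?

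**Contribution.** We answer both questions in the well-specified static model, with unrestricted rewards and independently sampled pairs.

- We prove a lower bound for every estimator and every design in terms of one quantity $\Gamma$, which records how sparsely a set of responses can be compared (Theorem 3.1).
- We match the bound within a universal constant, for every design and all sample sizes $n\ge1$, $m\ge0$ (Theorem 4.1). No connectivity or bounded-reward assumption is needed. The algorithm uses preferences to enlarge the demonstration set and then performs SFT.
- We show that AIHF can have constant error on designs whose minimax error tends to zero, even if its weight is chosen in hindsight (Theorem 3.2).

One consequence is that unlimited preference data replace the number of responses by the *independence number* of the comparison graph. In the worst case over rewards, a complete bipartite graph is nearly worthless, while two disjoint cliques remove the dependence on the number of responses altogether.

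## 2 Preliminaries and Related Work

### 2.1 Notation

**The Static Model.** We use the model in Section 3.4 of Li et al. (2024). The action set is $A=\{1,\dots,N\}$ with $N\ge2$. An unknown reward $R^*\in\mathbb R^N$ and a temperature $\beta>0$ define the policy $\pi^*_i\propto\exp(R^*_i/\beta)$. Thus $\pi^*$ is an arbitrary positive probability vector. It maximizes $J(\pi)=\sum_i\pi_i(R_i^*-\beta\log\pi_i)$, and the regret of any policy is
$$J(\pi^*)-J(\pi)=\beta D_{\rm KL}(\pi\|\pi^*).$$

**Human Feedback Data.** The learner receives $n\ge1$ demonstrations drawn from $\pi^*$, and $m\ge0$ comparisons. Each comparison draws an unordered pair $\{i,j\}$ of distinct actions from a fixed distribution $q$, called the *design*. Action $i$ wins with probability $\pi_i^*/(\pi^*_i+\pi^*_j)$ (Bradley and Terry, 1952). All $n+m$ observations are independent. For $S\subseteq A$, put
$$m(S):=m\sum_{\{i,j\}\subseteq S}q_{ij}.$$

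**Minimax Risk.** For given $(N,n,m,q)$, define
$$\mathcal R_{\rm KL}:=\inf_{\hat\pi}\sup_{\pi^*}\mathbb E\,D_{\rm KL}(\hat\pi\|\pi^*),\qquad \mathcal R_{\rm TV}:=\inf_{\hat\pi}\sup_{\pi^*}\mathbb E\,{\rm TV}(\hat\pi,\pi^*).$$
Estimators may be randomized and may know $q$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.2 The AIHF Estimator

For demonstrations $X_1,\dots,X_n$ and a weight $w\ge0$, AIHF maximizes
$$\ell_w(\pi):=w\sum_{t=1}^n\log\pi_{X_t}+\sum_{\text{comparisons }i\succ j}\log\frac{\pi_i}{\pi_i+\pi_j}\tag{1}$$
over positive policies. In terms of the balancing coefficient $w_1$ of Li et al., $w=w_1m/n$. Their static analysis uses $w=1$, while $w=0$ is ordinary reward modeling. The supremum need not be attained, so we call $\pi$ a *near-maximizer* if $\ell_w(\pi)\ge\sup\ell_w-1$.

### 2.3 Learning from Comparisons

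Error bounds for the Bradley–Terry model on general graphs are usually stated through Laplacian spectra or effective resistances (Shah et al., 2016; Hendrickx et al., 2020; Yang and Ma, 2026). They need connectivity and depend on the range of the rewards. Bong and Rinaldo (2022) replace the bounded range by conditions on the Fisher information. Chierichetti et al. (2026) allow arbitrary weights and learn the choice probabilities of all subsets, with pairs chosen by the learner. In alignment, Kim et al. (2026) give coverage-based lower bounds for offline preference learning, and Han et al. (2026) study pair selection under regularity and coverage conditions.

### 2.4 Joint Learning from Samples and Comparisons

Jourdan et al. (2025) show that preferences between samples improve parametric estimation. The work closest to ours is that of Kleinberg et al. (2026), whose learner adaptively draws conditional samples from a fixed family of sets. They prove that learning uniformly over distributions is possible exactly when every two elements lie in a common set. Their proof of necessity makes the elements that connect two others negligibly light. Our lower bound combines this device with Assouad's method.

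Their bounds count all queries in one budget. We give demonstrations and preferences separate budgets and find the rate for each pair design. This includes all the incomplete graphs on which preferences alone cannot succeed.

Our algorithm builds on the Markov chain that moves from losers to winners (Negahban et al., 2017). Fotakis et al. (2022) obtain exact samples from its coalescing version, using coupling from the past (Propp and Wilson, 1996). That approach requires complete coalescence, whereas we use partial coalescence and let demonstrations resolve what remains. The idea of enlarging a sample before the distribution can be learned is due to Axelrod et al. (2020), who work without comparisons.

## 3 The Limit of Joint Learning

### 3.1 A Characterization for Every Design

If $\pi^*$ is concentrated on a set $S$, there are $|S|-1$ probabilities to learn. A comparison that involves an action outside $S$ says almost nothing about them, so only about $n+m(S)$ observations are useful. This suggests the quantity
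$$\Gamma:=\max_{S\subseteq A,\ |S|\ge2}\ \frac{|S|-1}{n+m(S)}.\tag{2}$$
A general policy can spread its mass over many scales, and the design can be irregular at each of them. The next theorem shows that this causes no further difficulty.

**Theorem 3.1.** *In the model of Section 2.1, for all $N\ge2$, $n\ge1$, $m\ge0$ and every design $q$,*
$$c\log(1+\Gamma)\le\mathcal R_{\rm KL}\le C\log(1+\Gamma),$$
$$c\min\{1,\sqrt\Gamma\}\le\mathcal R_{\rm TV}\le C\min\{1,\sqrt\Gamma\}.$$

The lower bounds are proved in Appendix A.2. The upper bounds follow from Theorem 4.1 and Pinsker's inequality.

### 3.2 Special Cases

**Demonstrations Only.** For $m=0$ we have $\Gamma=(N-1)/n$, which gives the rate of SFT.

**Unlimited Preferences.** Let $\alpha$ be the independence number of the graph of pairs with $q_{ij}>0$. Independent sets are exactly those with $m(S)=0$ when $m>0$. Hence $\Gamma\ge(\alpha-1)/n$ for all $m$, and $\Gamma\to(\alpha-1)/n$ as $m\to\infty$.

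**Comparisons Between Two Pools.** Suppose that every comparison takes one action from each of two disjoint pools, as when candidates are judged against baselines. Then $\alpha\ge N/2$, so $\Gamma\ge(N-1)/(3n)$ for $N\ge3$. No amount of such data improves on the worst-case risk of SFT by more than a constant factor.

**Comparisons Within Groups.** Partition $A$ into $h\ge2$ groups. Suppose that each pair within a group has expected count at least $n$, and that no other pair is compared. Then $m(S)\ge n(|S|-h)_+$, which gives $\Gamma=(h-1)/n$ for every $N$. Preferences alone cannot identify the masses of the groups, and demonstrations alone need $n$ of order $N$. Together they need only $n$ of order $h$.

### 3.3 Why Can AIHF Fall Short of the Limit?

Li et al. write the AIHF policy as a combination of the two single-source policies. Beyond two actions, the coefficients depend on the fitted policies, and the identity does not control bias. This bias can dominate.

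**Theorem 3.2.** *For every $n\ge1$ there are $N$, $m$, a design $q$ with $\Gamma=1/n$, and a positive policy $\pi^*$ for which the following holds with probability at least $0.9$. Simultaneously for all $w\ge0$, every near-maximizer $\pi$ of $\ell_w$ satisfies*
$${\rm TV}(\pi,\pi^*)\ge1/4.$$

By Theorem 3.1 and Pinsker's inequality, the regret of AIHF on this instance exceeds the minimax regret of the design by a factor of at least $cn$.

**Discussion.** The construction joins two equally good actions by many short chains of very poor actions. Fitting the rewards along a chain biases the estimated ratio of the two good actions, and these biases add up. This is an incidental-parameter effect of the kind found by Neyman and Scott (1948); see Wang et al. (2020) for bias in Bradley–Terry estimation. A weight $w$ large enough to overcome the bias also suppresses good actions that were never demonstrated. The proof is in Appendix A.6. It takes $m$ and the reward range very large, and makes no claim about typical datasets.

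## 4 Proposed Algorithm for Attaining the Limit

The algorithm repeatedly turns a list of actions into a longer one that still resembles a sample from $\pi^*$. We measure the quality of a random list $X\in A^M$ by
$$d(X):=\frac1M D_{\rm KL}\big({\rm law}(X)\,\|\,(\pi^*)^{\otimes M}\big).$$
The demonstrations have $d=0$.

**Amplification Step.** A *round* has integer parameters $(r,b,L)$ with $r\le M$. It consists of $b$ batches, each run as follows with fresh randomness.

1. Draw indices $I_1,\dots,I_r$ uniformly without replacement from $\{1,\dots,M\}$. Place token $s$ on action $X_{I_s}$.
2. Read $L$ unused comparisons in order. Whenever some token lies on the compared pair, move the lowest-numbered such token to the winner. It may already be there.
3. Append the final positions of tokens $1,\dots,r$ to the output.

The output has length $rb$. Each comparison acts on at most one token, which keeps different tokens from sharing its noise.

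Fix a batch and a token $s$. Call a comparison *blocked* if a token numbered below $s$ lies on its pair when it is read. Let $f_t:A\to A$ be the identity if comparison $t$ is blocked. Otherwise let $f_t$ send the loser to the winner and fix all other actions. Token $s$ ends at $\phi(X_{I_s})$, where $\phi:=f_L\circ\dots\circ f_1$. Let $\kappa$ be the maximum of $\mathbb E|\phi(A)|-1$ over all batches and tokens.

**Lemma 4.1.** *Let $X\in A^M$ be independent of the comparisons read in a round, and let $Y$ be the output. For every $\theta\in(0,1)$,*
$$d(Y)\le\frac{M\,d(X)+\kappa\log\frac1{1-\theta}}{\theta\,(M-r+1)}.\tag{3}$$
*If $d(X)=0$, then also*
$$d(Y)\le\log\Big(1+\frac{\kappa}{M-r+1}\Big).\tag{4}$$

Thus the cost of reusing the input depends on the size of the image of $\phi$, and not on $N$. The image shrinks quickly when no large set is sparse. For $\lambda>0$ and an integer $k_0\ge2$, call the design *$(\lambda,k_0)$-dense* if $m(S)\ge\lambda|S|^2$ whenever $|S|\ge k_0$.

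**Lemma 4.2.** *In the setting of Lemma 4.1, if the design is $(\lambda,k_0)$-dense, then*
$$\kappa\le r+k_0+\frac{m}{\lambda(L+1)}.\tag{5}$$
*If moreover $r=1$ and $k_0=2$, then*
$$\kappa\le\big(2^{\lambda(L+1)/m}-1\big)^{-1}.\tag{6}$$

**Fine-Tuning Step.** Once the list is long enough, we return its empirical distribution, which is the SFT policy for that list. The schedule below makes both the comparisons spent and the errors incurred summable over rounds.

> **Algorithm 1: Amplifying Demonstrations with Preferences**
>
> **Input:** the two datasets and a number $\gamma\in[\Gamma,N]$.
>
> **Seed:** Choose integers $g,k$ and a list of length $gk$ as in Appendix A.5, using at most $m/2$ comparisons.
>
> **For** $\ell=0,1,\dots$, while the list is shorter than $gN$, replace it by the output of a round with
> $$r=8^\ell k,\qquad b=16\cdot2^\ell g,\qquad L=\big\lfloor m/(64\cdot4^\ell g)\big\rfloor.$$
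>
> **Output:** the empirical distribution $\hat\pi$ of the list.

When $1/(8n)\le\gamma\le1/36$, the seed is simply a subset of the demonstrations, with $k$ of order $n\gamma$ and $g$ of order $1/\gamma$.

**Theorem 4.1.** *In the model of Section 2.1, for every design, every $\gamma\in[\Gamma,N]$ and every $\pi^*$, Algorithm 1 reads at most $m$ comparisons, runs in time polynomial in $N,n,m$, and satisfies*
$$\mathbb E\,D_{\rm KL}(\hat\pi\|\pi^*)\le C\log(1+\gamma).$$

The algorithm needs no knowledge of the design beyond $\gamma$. The two lemmas and the theorem are proved in Appendices A.3–A.5.

## 5 Conclusion

In the static model with unrestricted rewards, the sparsest subgraphs of an offline design determine how much its preferences add to demonstrations. The optimal rate can be reached by amplification followed by SFT, while no weighting of the joint likelihood reaches it on all designs. Our results do not cover rewards restricted to a bounded or parametric class, pairs chosen adaptively, or designs with deterministic counts. We also leave open which designs make AIHF itself optimal.

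## References

- R. Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*. arXiv:1904.02291.
- B. Axelrod, S. Garg, V. Sharan, G. Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. *ICML*.
- H. Bong, A. Rinaldo (2022). Generalized results for the existence and consistency of the MLE in the Bradley-Terry-Luce model. *ICML*.
- R. A. Bradley, M. E. Terry (1952). Rank analysis of incomplete block designs: I. *Biometrika* 39.
- F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.
- D. Fotakis, A. Kalavasis, C. Tzamos (2022). Perfect sampling from pairwise comparisons. arXiv:2211.12868.
- J. Han, V. Goyal, W. Ma (2026). Which pairs to compare for LLM post-training? arXiv:2606.19607.
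- J. Hendrickx, A. Olshevsky, V. Saligrama (2020). Minimax rate for learning from pairwise comparisons in the BTL model. *ICML*.
- M. Jourdan, G. Yüce, N. Flammarion (2025). Learning parametric distributions from samples and preferences. *ICML*.
- J. Kim, J. Yun, J. D. Lee, K.-S. Jun (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- J. F. C. Kingman (1982). The coalescent. *Stochastic Processes and their Applications* 13.
- J. Kleinberg, A. Saberi, X. Tan, G. Velegkas (2026). Learning distributions from multiple data providers. arXiv:2607.24732.
- C. Li, S. Zeng, Z. Liao, J. Li, D. Kang, A. Garcia, M. Hong (2024). Learning reward and policy jointly from demonstration and preference improves alignment. arXiv:2406.06874.
- S. Negahban, S. Oh, D. Shah (2017). Rank centrality: Ranking from pairwise comparisons. *Operations Research* 65.
- J. Neyman, E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
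- L. Ouyang et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- L. Paninski (2003). Estimation of entropy and mutual information. *Neural Computation* 15.
- J. G. Propp, D. B. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms* 9.
- N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, M. J. Wainwright (2016). Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR* 17.
- J. Wang, N. B. Shah, R. Ravi (2020). Stretching the effectiveness of MLE from accuracy to bias for pairwise comparisons. arXiv:1906.04066.
- Y. Yang, C. Ma (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

## A Appendix

### A.1 Useful Lemmas

**Lemma A.1** (Agrawal, 2020, Theorem I.3; Paninski, 2003). *Let $\hat p$ be the empirical distribution of $M$ independent draws from a distribution $p$ on $k$ points. For $0\le\theta<1$,*
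$$\mathbb E\,e^{\theta MD_{\rm KL}(\hat p\|p)}\le(1-\theta)^{-(k-1)},\qquad \mathbb E\,D_{\rm KL}(\hat p\|p)\le\log\Big(1+\frac{k-1}M\Big).$$

**Lemma A.2** (Donsker–Varadhan inequality). *For distributions $P,Q$ on a finite set and any real function $F$,*
$$\mathbb E_PF\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^F.$$

### A.2 Proof of the Lower Bounds in Theorem 3.1

Take a set $S$ attaining (2), and delete one element if its size is odd. Then $|S|=2h$ with $h\ge1$, and
$$n+m(S)\le2h/\Gamma.\tag{7}$$
Split $S$ into $h$ couples. For $\delta\in(0,1)$ and $v\in\{\pm1\}^h$, give the two members of couple $j$ the weights $1+\delta v_j$ and $1-\delta v_j$. Give every action outside $S$ the weight $\zeta>0$, and normalize.

As $\zeta\to0$, the policy converges to a policy $\pi^v$ on $S$ with masses $(1\pm\delta v_j)/(2h)$. The law of the data converges to a law $P_v$ under which comparisons not inside $S$ do not depend on $v$. The data take finitely many values, and both losses are nonnegative and lower semicontinuous. By Fatou's lemma, the worst-case risk of any estimator is at least its average risk over the pairs $(P_v,\pi^v)$ with $v$ uniform.

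**Total variation.** Let $\delta=\min\{1,\sqrt\Gamma\}/7$, so that $\log\frac{1+\delta}{1-\delta}\le3\delta$. Consider flipping $v_j$.

- One demonstration contributes divergence $\frac\delta h\log\frac{1+\delta}{1-\delta}\le3\delta^2/h$.
- A comparison inside $S$ that meets couple $j$ has its log-odds changed by at most $6\delta$. It contributes at most $(6\delta)^2/8\le5\delta^2$.
- Other comparisons contribute nothing.

A comparison meets at most two couples. By (7), the divergence between the laws before and after a flip, averaged over $j$ and $v$, is at most
$$\frac{10\delta^2(n+m(S))}{h}\le\frac{20\delta^2}{\Gamma}<\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between these laws is at most $1/2$. Any guess of $v$ therefore has at least $h/4$ wrong signs in expectation.

Guess $v_j$ according to which member of couple $j$ has more mass under $\hat\pi$. Each wrong sign contributes at least $\delta/(2h)$ to ${\rm TV}(\hat\pi,\pi^v)$. Hence $\mathcal R_{\rm TV}\ge\delta/8$. Pinsker's inequality then gives $\mathcal R_{\rm KL}\ge c\min\{1,\Gamma\}$.

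**Large $\Gamma$.** Now let $\delta\in(0,1)$ be arbitrary. Call a couple *touched* if one of its members appears in a demonstration or in a comparison inside $S$. The number $U$ of touched couples satisfies $\mathbb EU\le n+2m(S)\le4h/\Gamma$. The likelihood does not depend on the sign of an untouched couple, so that sign remains uniform given the data.

Put $p_i=\exp\mathbb E[\log\pi_i^v\mid\text{data}]$ on $S$, and $p_i=0$ elsewhere. Then $p_i\le1/h$ in touched couples and $p_i=\sqrt{1-\delta^2}/(2h)$ in untouched ones. By the log-sum inequality, the posterior expected loss of $\hat\pi$ is
$$\sum_i\hat\pi_i\log\frac{\hat\pi_i}{p_i}\ge-\log\sum_ip_i\ge-\log\Big(\frac{2U}h+\sqrt{1-\delta^2}\Big).$$
Take expectations, apply Jensen's inequality and let $\delta\to1$. This gives $\mathcal R_{\rm KL}\ge\log(\Gamma/8)$, which is at least $\frac12\log(1+\Gamma)$ when $\Gamma\ge128$. The previous bound covers $\Gamma<128$. ∎

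### A.3 Proof of Lemma 4.1

Fix a batch and a token $s$, with map $\phi$ and final position $Y_s$. Write $\phi_*p$ for the image of a distribution $p$ under $\phi$. Let $\hat p$ be the empirical distribution of the $M'=M-s+1$ entries of $X$ whose indices are not among $I_1,\dots,I_{s-1}$. Put
$$W:=D_{\rm KL}(\phi_*\hat p\,\|\,\phi_*\pi^*).$$

**Reduction to $W$.** Let $\mathcal G$ be the $\sigma$-field generated by $X$, all earlier batches, the indices $I_1,\dots,I_{s-1}$, the pairs of this batch, and the winners of its blocked comparisons.

The paths of tokens $1,\dots,s-1$, and hence the set of blocked comparisons, can be computed in order without reading the winner of any unblocked comparison. Given $\mathcal G$, the unblocked winners are therefore independent and have their Bradley–Terry laws.

An unblocked comparison on $\{i,j\}$ sends the mass $\pi_i^*+\pi_j^*$ to $i$ with probability $\pi^*_i/(\pi_i^*+\pi_j^*)$, and otherwise to $j$. It preserves $\pi^*$ in expectation. By independence,
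$$\mathbb E[\phi_*\pi^*\mid\mathcal G]=\pi^*.$$
Given $\mathcal G$, the index $I_s$ is uniform on the $M'$ remaining indices and independent of $\phi$. Hence
$${\rm law}(Y_s\mid\mathcal G)=\mathbb E[\phi_*\hat p\mid\mathcal G].$$
Joint convexity of the divergence yields
$$\mathbb E\,D_{\rm KL}\big({\rm law}(Y_s\mid\mathcal G)\,\|\,\pi^*\big)\le\mathbb EW.$$
All earlier output entries are $\mathcal G$-measurable. By the chain rule and convexity, $d(Y)$ is at most the average of $\mathbb EW$ over batches and tokens.

**Bound on $W$.** Let $P$ be the joint law of $X$, the indices and the comparisons of the round. Let $Q$ be the same law with $X$ drawn from $(\pi^*)^{\otimes M}$. Then $D_{\rm KL}(P\|Q)=M\,d(X)$.

The map $\phi$ is determined by $I_1,\dots,I_{s-1}$, the entries of $X$ at those indices, and the comparisons of the batch. Under $Q$, conditionally on these variables, the other $M'$ entries are independent draws from $\pi^*$. So $\phi_*\hat p$ is the empirical distribution of $M'$ draws from $\phi_*\pi^*$, a distribution on $|\phi(A)|$ points. Lemma A.1 gives
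$$\mathbb E_Q\exp\Big(\theta M'W-(|\phi(A)|-1)\log\frac1{1-\theta}\Big)\le1.$$
By Lemma A.2,
$$\theta M'\,\mathbb E_PW\le M\,d(X)+\kappa\log\frac1{1-\theta}.$$
Since $M'\ge M-r+1$, this proves (3). If $d(X)=0$, then $P=Q$, and (4) follows from the second part of Lemma A.1 and Jensen's inequality. ∎

### A.4 Proof of Lemma 4.2

The argument is the quadratic decay familiar from the coalescent (Kingman, 1982). If $N<k_0$, then (5) is trivial and (6) does not apply. Otherwise $m=m(A)\ge\lambda N^2$, so $a:=\lambda/m$ satisfies $0<a\le1/N^2$.

Fix a batch and a token $s$. Let $S_0=A$ and $S_t=f_t(S_{t-1})$. Let $O_t$ be the set of positions of the lower-numbered tokens after $t$ comparisons, so $|O_t|<r$. The size of $S_t$ never increases. It drops by one if the next pair lies inside $S_t\setminus O_t$. That pair is independent of the past, so this event has conditional probability $m(S_t\setminus O_t)/m$.

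For (5), put $Z_t=(|S_t|-r-k_0)_+$ and $z_t=\mathbb EZ_t$. If $Z_t\ge1$, then $|S_t\setminus O_t|\ge Z_t+k_0$, so $Z_t$ drops with probability at least $aZ_t^2$. By Jensen's inequality, $z_{t+1}\le z_t-az_t^2$. With the convention $1/0=\infty$, this gives
$$1/z_{t+1}\ge1/z_t+a.$$
Since $1/z_0\ge1/N\ge a$, we obtain $z_L\le1/(a(L+1))$, which proves (5).

For (6), $O_t$ is empty, and we take $Z_t=|S_t|-1$ instead. It drops with probability at least $aZ_t(Z_t+1)$, so $z_{t+1}\le z_t\big(1-a(1+z_t)\big)$. Consequently
$$1+1/z_{t+1}\ge(1+a)(1+1/z_t).$$
Again $1/z_0\ge a$, so $1+1/z_L\ge(1+a)^{L+1}\ge2^{a(L+1)}$. ∎

### A.5 Proof of Theorem 4.1

**Step 1: The main loop.** Suppose that the design is $(\lambda,k_0)$-dense, and that the seed $X^0$ has length $gk$ with
$$k\ge k_0,\qquad2\le g\le\lambda k.\tag{8}$$
Round $\ell$ turns a list $X^\ell$ of length $M_\ell=16^\ell gk$ into one of length $M_{\ell+1}$. It reads at most $m2^{-\ell-2}$ comparisons, so the loop reads at most $m/2$. By (5) and (8),
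$$\kappa\le8^\ell k+k+64\cdot4^\ell g/\lambda\le66\cdot8^\ell k.$$
Also $r/M_\ell=2^{-\ell}/g\le2^{-\ell-1}$. Applying (3) with $\theta=1-2^{-\ell-1}$ gives
$$d(X^{\ell+1})\le(1-2^{-\ell-1})^{-2}\Big(d(X^\ell)+\frac{66(\ell+1)2^{-\ell}}g\Big).$$
The product of the prefactors converges, and $\sum_{\ell\ge0}(\ell+1)2^{-\ell}=4$. Hence $d(X^\ell)\le C(d(X^0)+1/g)$ for every $\ell$.

The final list $X$ has length $M\ge gN$. Lemmas A.1 and A.2 with $\theta=1/2$ give
$$\mathbb E\,D_{\rm KL}(\hat\pi\|\pi^*)\le2d(X)+\frac{2N}M\le C\Big(d(X^0)+\frac1g\Big).\tag{9}$$
It remains to construct a seed that satisfies (8) and $d(X^0)+1/g\le C\log(1+\gamma)$.

**Step 2: The seed when $\gamma\ge1/(8n)$.** Put
$$k_0=\lceil2n\gamma\rceil+1\le18n\gamma,\qquad\lambda=n/k_0^2.$$
By (2), every set $S$ of size $k_0$ has $m(S)\ge(k_0-1)/\gamma-n\ge n$. For a set $S$ of size $s\ge k_0$, averaging over its $k_0$-subsets gives
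$$m(S)\ge n\,\frac{s(s-1)}{k_0(k_0-1)}\ge\lambda s^2.$$
So the design is $(\lambda,k_0)$-dense.

*Case $n\ge2k_0$.* Take $k=k_0$, $g=\lfloor n/k_0\rfloor$, and let $X^0$ be the first $gk$ demonstrations. Then (8) holds, $d(X^0)=0$, and $1/g\le2k_0/n\le36\gamma$. In this case $\gamma\le1/4$, so $\gamma\le2\log(1+\gamma)$.

*Case $n<2k_0$.* Here $\gamma>1/36$. Put
$$r=\lceil n/2\rceil,\qquad b=2\lceil4k_0^2/n^2\rceil,\qquad g=2,\qquad k=rb/2.$$
Then $k\ge2k_0^2/n>k_0$, so (8) holds. Let $X^0$ be the output of one round on the demonstrations with parameters $(r,b,\lfloor m/(2b)\rfloor)$. Since $b\le C\gamma^2$, inequality (5) gives
$$\kappa\le r+k_0+2b/\lambda\le Cn\gamma^4.$$
By (4), $d(X^0)\le\log(1+C\gamma^4)$. As $\gamma>1/36$, both this quantity and $1/g$ are at most $C\log(1+\gamma)$.

**Step 3: The seed when $\gamma<1/(8n)$.** Every pair has expected count at least $1/\gamma-n\ge1/(2\gamma)$. The design is therefore $(\lambda,2)$-dense with $\lambda=1/(8\gamma)>1$. Choose the integer $H\ge1$ with $4^{H-1}\le\lambda<4^H$, and put $k=2$ and $g=4^H/2$. Then (8) holds.

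Start from a single demonstration. For $j=H,H-1,\dots,1$, run a round with
$$r=1,\qquad b=4^{H-j+1},\qquad L=\lfloor m2^{-j-1}/b\rfloor.$$
Round $j$ has input length $4^{H-j}$. These rounds read at most $m/2$ comparisons, and the last output $X^0$ has length $4^H=gk$.

In round $j$ we have $\lambda(L+1)/m\ge2^{j-5}$. By (6), $\kappa\le\kappa_j:=(2^{2^{j-5}}-1)^{-1}$. Applying (3) with $\theta=1-2^{-j}$ gives
$$d(\text{output})\le(1-2^{-j})^{-1}\big(d(\text{input})+4^{-H}j4^j\kappa_j\big).$$
Both $\prod_{j\ge1}(1-2^{-j})^{-1}$ and $\sum_{j\ge1}j4^j\kappa_j$ are finite. Hence
$$d(X^0)+1/g\le C4^{-H}\le C\gamma\le C\log(1+\gamma).$$

In every case, (9) gives the claimed bound. Finally, $1/(n+m)\le\Gamma\le\gamma\le N$. All lists therefore have length polynomial in $N,n,m$, and the running time is polynomial. ∎

### A.6 Proof of Theorem 3.2

The construction has three parameters. We first fix a small universal constant $\mu\le0.1$, then an integer $K$ that is large in terms of $n$, and finally a small $z>0$.

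**The instance.** The *core* consists of actions $1$ and $2$, each of weight $1$, and a set $F$ of $10n$ actions, each of weight $1/(10n)$. The *tail* consists of actions $e_i,e_i'$ for $1\le i\le K$, with weights $z^{2i-1}$ and $z^{2i}$. The policy $\pi^*$ is proportional to these weights.

Chain $i$ consists of three *links*, with the following expected numbers of comparisons.

| Link | Heavier action | Lighter action | Expected count |
|---|---|---|---|
| 1 | $1$ | $e_i$ | $\mu z^{1-2i}$ |
| 2 | $e_i$ | $e_i'$ | $\mu z^{-1}$ |
| 3 | $2$ | $e_i'$ | $z^{-2i}$ |

Every other pair inside the core or inside the tail has expected count $n$. All remaining pairs have count zero. Increase the count of $\{1,2\}$ by less than one so that the total is an integer $m$, and let $q$ be proportional to the counts.

For $z\le\mu/n$, all pairs inside the core and inside the tail have count at least $n$. Thus $m(S)\ge n(|S|-2)$ and $\Gamma\le1/n$. The uncompared pair $\{2,e_1\}$ shows that $\Gamma=1/n$.

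**The data as $z\to0$.** In a given chain, let $U_j$ and $V_j$ count the wins of the lighter and the heavier action on link $j$. By the Poisson limit for multinomial counts and the law of large numbers, the following hold jointly.

- The triples $(U_1,U_2,U_3)$ converge in law to independent Poisson variables with means $(\mu,\mu,1)$, independently across chains.
- Each $V_j$, divided by the expected count of its link, tends to $1$ in probability.
- The demonstrations and the win counts on all non-link pairs converge in law. In the limit, all demonstrations lie in the core, and the heavier action wins every non-link tail comparison.

By Skorokhod's representation theorem, we may assume that convergence is almost sure along a sequence $z\to0$. The integer variables other than the $V_j$ are then eventually constant, and we identify them with their limits.

By Markov's inequality, with probability at least $0.99$ the number of core comparisons is at most some $T_0$ depending only on $n$. We work on this event and put $w_0=50(T_0+1)$.

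**Large weights: $w>w_0$.** Let $F_0$ be the set of undemonstrated actions in $F$. Then $\pi^*(F_0)\ge0.3-o(1)$.

Suppose that $\pi(F_0)\ge0.04$. Halve the masses on $F_0$ and renormalize. The log-probability of each demonstration rises by at least $0.02$. Each core comparison loses at most $\log2$, and no other comparison is affected. So $\ell_w$ rises by at least $0.02w-T_0>1$.

Every near-maximizer therefore has $\pi(F_0)<0.04$, and ${\rm TV}(\pi,\pi^*)\ge1/4$ for small $z$.

**Small weights: $w\le w_0$.** For a policy $\pi$ and a link with counts $(U,V)$, put $u=V\pi_{\rm lighter}/\pi_{\rm heavier}$, where the labels refer to the table. The log-likelihood of the link is
$$U\log(u/V)-(U+V)\log(1+u/V).$$
It increases for $u<U$ and decreases for $u>U$. Call its distance below its supremum the *shortfall*. As $V\to\infty$, the shortfall converges locally uniformly on $u>0$ to
$$\Delta_U(u)=u-U-U\log(u/U),\qquad\Delta_0(u)=u.$$
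The three links of a chain are tied by
$$\frac{u_1u_2}{u_3}=\frac{V_1V_2}{V_3}\,\frac{\pi_2}{\pi_1}=(1+o(1))\,\mu^2\frac{\pi_2}{\pi_1},\tag{10}$$
where the $o(1)$ does not depend on $\pi$. Let $\bar\ell$ be the sum of the suprema over all links. All other terms of (1) are nonpositive, so $\ell_w(\pi)$ is at most $\bar\ell$ minus the total shortfall.

*Policies with $\pi_2/\pi_1\ge1/20$ fit poorly.* Consider a chain with $(U_1,U_2,U_3)=(0,0,1)$. If $u_3\le1/2$, monotonicity gives a shortfall of at least $\Delta_1(1/2)-o(1)$, and $\Delta_1(1/2)>0.19$. If $u_3>1/2$, then (10) gives $\max\{u_1,u_2\}\ge\mu/7$ for small $z$, and the shortfall is at least $\mu/7-o(1)$. In both cases it is at least $\mu/8$ for small $z$, uniformly in $\pi$.

This pattern has probability $e^{-1-2\mu}>0.3$. For large $K$, with probability at least $0.99$, at least $K/4$ chains show it. Then
$$\ell_w(\pi)\le\bar\ell-K\mu/32\qquad\text{whenever }\pi_2/\pi_1\ge1/20.\tag{11}$$

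*A policy with $\pi_2/\pi_1=\mu^2$ fits better.* Define $\pi'$ by normalizing the following weights. In the core, keep the true weights, except that action $2$ gets $\mu^2$. In each chain put $\bar u=\max\{U_3,\mu^2\}$. If $U_1\ge U_2$, choose the weights of $e_i,e_i'$ so that
$$u_1=\max\{U_1,\mu^2\},\qquad u_2=\mu^4\bar u/u_1.$$
If $U_1<U_2$, exchange the indices $1$ and $2$ in this display. In both cases $u_3\to\bar u$ by (10).

Consider the case $U_1\ge U_2$; the other is symmetric. Links 1 and 3 each have limiting shortfall at most $\mu^2$. Moreover $u_2\le\mu^2(1+U_3)$, and if $U_2\ge1$ then $u_2\ge\mu^6/U_1$. The limiting shortfall of the chain is therefore at most
$$\mu^2(3+U_3)+U_1U_2\big(U_1U_2+6\log(1/\mu)\big).$$
Its expectation is $4\mu^2+(\mu+\mu^2)^2+6\mu^2\log(1/\mu)$. Fix $\mu$ so that this is less than $\mu/100$. For large $K$, with probability at least $0.99$, the total limiting shortfall of $\pi'$ is less than $K\mu/64$.

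As $z\to0$, each tail weight of $\pi'$ divided by its true weight converges to a positive finite limit. The non-link tail comparisons, all won by the heavier action, thus contribute $o(1)$ to $\ell_w(\pi')$. For $w\le w_0$ and small $z$, the demonstrations and core comparisons contribute at least $-C_n$, where $C_n$ depends on $n$ but not on $K$. So, for small $z$,
$$\ell_w(\pi')\ge\bar\ell-K\mu/64-C_n-1.\tag{12}$$

Take $K$ large enough that also $K\mu/64>C_n+2$. By (11) and (12), every near-maximizer with $w\le w_0$ has $\pi_2<\pi_1/20\le1/20$. Since $\pi_2^*\to1/3$, it has ${\rm TV}(\pi,\pi^*)\ge1/4$ for small $z$.

**Choice of $z$.** The three events used above hold together with probability at least $0.97$. On their intersection, the conclusion holds for all $w\ge0$ once $z$ is below a random positive threshold. For a sufficiently small fixed $z$ in the sequence, it therefore holds with probability at least $0.9$. ∎
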